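# RANDOMIZED CONSISTENT CLUSTERING WITH THE OPTIMAL ACCURACY EXPONENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A consistent clustering algorithm keeps a good solution as points arrive while introducing few new centers. For insertion-only $(k,z)$-clustering, Anonymous (2026) converts an offline $\alpha$-approximation into an online $(1+\varepsilon)\alpha$-approximation whose recourse per weighted record grows as $\varepsilon^{-(2z+1)}$. We lower this exponent to 2 for every $z\ge1$, up to powers of $\log(1/\varepsilon)$. Our conversion is randomized and uses a solver for general metrics as a black box. Its quality guarantee holds on every run, and its recourse bound holds in expectation on every fixed stream. The obstacle is that one heavy arrival can displace a center on which many other choices depend. Our SPREAD routine queries the solver on distorted metrics and builds a distribution over good solutions that are unlikely to depend on the next centers to be displaced. We prove that the exponent 2 is optimal for every $z$. We also show that deterministic algorithms need exponent at least $z+1$, so randomization is necessary for metric $k$-means and for every other $z>1$.

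## 1 INTRODUCTION

Cluster centers often serve as prototypes or index entries, and replacing them is expensive. Consistent clustering (Lattanzi & Vassilvitskii, 2017) asks for a good solution after every arrival with small *recourse*, the total number of centers introduced.

We consider the $(k,z)$ objective, which is $k$-median for $z=1$ and $k$-means for $z=2$. The question is how much recourse is needed to stay within a factor $1+\varepsilon$ of an offline solver's guarantee $\alpha$.

Chan et al. (2025) obtain quality $(1+\varepsilon)\alpha^2$. Anonymous (2026) improves this to $(1+\varepsilon)\alpha$, with recourse proportional to $\varepsilon^{-3}$ for $k$-median and $\varepsilon^{-5}$ for $k$-means. The recourse lower bound in that paper has accuracy exponent $1/2$.

The difficulty lies in a few influential centers. A center may be slightly off its own cluster in order to serve distant points, and the positions of many other centers may rely on this. One heavy arrival can pull it back and force all of them to change. If many clusters could host that center, an adversary can repeat the attack without increasing the optimum.

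**Our contributions.** We determine the optimal accuracy exponent for randomized algorithms on insertion streams. It equals 2 for every $z$.

For the upper bound, we assign each cluster a *load* that measures how much a solution relies on it. Stretching the metric around a cluster makes the solver pay for this load. SPREAD uses such queries either to spread the load or to learn where the optimum concentrates it. A solution sampled from the result survives many arrivals with only local repairs.

For the lower bound, we construct a random stream that forces $\Omega(\varepsilon^{-2})$ additions per record. A second construction forces $\Omega(\varepsilon^{-(z+1)})$ additions per record on deterministic algorithms.

## 2 RELATED WORK

**Center recourse.** Guo et al. (2021) and Fichtenberger et al. (2021) improve the original insertion-only bounds at constant approximation. With deletions, constant approximation is possible with polylogarithmic recourse, both amortized (Bhattacharya et al., 2025) and in the worst case (Fan, 2026).

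The closest work is Anonymous (2026), which builds on Chan et al. (2025). We use its model and its three-coloring argument for deleting centers. Reserving slots, matching separated centers, and placing centers at local one-center optima go back to Fichtenberger et al. (2021). Our anchors are a single-scale version of their robust centers. Pruning uses the standard projection argument, as in Bhattacharya et al. (2024).

**Spreading a solution.** SPREAD is inspired by congestion balancing for decremental graph problems (Bernstein et al., 2020). Chen et al. (2025) use entropy regularization to obtain about $\varepsilon^{-2}$ rebuilds for decremental matching. Our capacity update follows the mistake-bound argument for Winnow (Littlestone, 1988), and the inner loop is projected gradient ascent (Zinkevich, 2003). The ingredients specific to clustering are the loads, their encoding as metrics, and their relation to the cost of repair.

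## 3 MODEL AND MAIN RESULTS

Fix a metric space $(\mathcal X,d)$ and a finite set $\mathcal F\subseteq\mathcal X$ of at least $k\ge2$ facilities. Let $\sigma$ and $D$ be the least and greatest distances between distinct facilities, and put $L=1+\log_2(D/\sigma)$. Let $\pi(p)$ be a facility nearest to $p$. For a multiset $P$ of records $(p,w)$ with $p\in\mathcal X$ and $w>0$, write

$$F_P(C)=\sum_{(p,w)\in P}w\,d(p,C)^z,\qquad \mathrm{OPT}(P)=\min_{C\subseteq\mathcal F,\ 1\le|C|\le k}F_P(C).$$

Starting from $P_0$, the arrival of $m$ records produces $P_1,\dots,P_m$. Outputs $C_0,\dots,C_m$ have recourse $\Gamma=|C_0|+\sum_t|C_t\setminus C_{t-1}|$.

The *oracle* is a deterministic $\alpha$-approximation for weighted $(k,z)$-clustering on finite metrics, with any specified facilities and any number of centers. Its outputs are padded to the permitted size. Throughout, $\rho=\log_2(2/\varepsilon)$.

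**Theorem 3.1 (Randomized conversion).** *Fix $z,\alpha\ge1$. Let $0<\varepsilon\le1$ and $\mathrm{OPT}(P_0)>0$. There is a randomized online algorithm that, on every run and at every time $t$, satisfies $|C_t|\le k$ and*

$$F_{P_t}(C_t)\le(1+\varepsilon)\alpha\,\mathrm{OPT}(P_t).$$

*For every stream fixed in advance,*

$$\mathbb E\,\Gamma=O_{z,\alpha}\!\left(\frac{(k+m)(L+\rho)\rho^3}{\varepsilon^2}\right).$$

*The algorithm uses polynomially many oracle calls and arithmetic operations.*

A stream with zero initial optimum can be served exactly, with at most $k$ additions, until the theorem applies.

**Corollary 3.2 (Optimal exponent).** *For $m\ge k$, the expected recourse per record is $O_{z,\alpha}(L\rho^4/\varepsilon^2)$. By Theorem 6.1, the power $\varepsilon^{-2}$ cannot be reduced for $\alpha=1$, even at the cost of further powers of $L$ and $\rho$.*

Table 1: Recourse for fixed $z$ and $\alpha$. Here $H=1+\log_2(\mathrm{OPT}(P_m)/\mathrm{OPT}(P_0))$. The first row covers one doubling of the optimum, as restated by Anonymous (2026).

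| Result | Quality | Recourse |
|---|---|---|
| Chan et al. (2025) | $(1+\varepsilon)\alpha^2$ | $O(k+mL^2/\varepsilon^{8z-2})$ |
| Anonymous (2026) | $(1+\varepsilon)\alpha$ | $O(kHL+mL/\varepsilon^{2z+1}+mL^2)$ |
| Theorem 3.1 | $(1+\varepsilon)\alpha$ | $O((k+m)L\rho^4/\varepsilon^2)$, expected |
| Theorem 6.1, all algorithms | $1+\varepsilon$ | $\Omega((k+m)/\varepsilon^2)$, expected |
| Theorem 6.2, deterministic algorithms | $1+\varepsilon$ | $\Omega((k+m)/\varepsilon^{z+1})$ |

**Scope of the comparison.** For $m\ge k$, our bound improves on the second row for every $z\ge1$, and it has no $H$ or $L^2$ term. In exchange, it holds in expectation against a fixed stream and makes more oracle calls. The oracle must also accept distorted metrics. Exact solvers and general-metric algorithms such as local search (Arya et al., 2004) do so, while solvers restricted to Euclidean inputs do not.

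**Conventions.** We assume $\varepsilon\le1/2$ and prove quality $(1+O_z(\varepsilon))\alpha$, which suffices after rescaling. The symbols $O(\cdot)$ and $\lesssim$ hide constants depending on $z$ and $\alpha$. Balls $B(x,R)$ are closed, $\mathrm{wt}$ denotes total weight, and ties are broken by a fixed rule.

For a center $u$ in a set $U$, its *isolation* is $r_u=d(u,U\setminus\{u\})$. Its *half ball* $B_u^\circ$ is the open ball of radius $r_u/2$, and its *inner ball* is $B_u=B(u,3r_u/8)$. The half balls of $U$ are disjoint.

## 4 LOAD SPREADING

Fix a set $U$ of $k$ facilities, called *sites*, and let $\psi_u(x)=(r_u/2-d(x,u))_+$. An *assigned solution* $(V,\phi)$ consists of $k$ facilities and a map from records to $V$. With $d_p=d(p,\phi(p))$, its cost is $\sum w\,d_p^z$ and its load at $u$ is

$$\ell_u=\sum_{(p,w)}w\,d_p^{z-1}\,|\psi_u(p)-\psi_u(\phi(p))|+\sum_{(p,w):\,p\in B_u}w\,d_p^z .$$

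The functions $\psi_u$ are 1-Lipschitz with disjoint supports, so $\|\ell\|_1\le3\,\mathrm{cost}$.

Fix a large constant $K$. A penalty $y\in[0,1]^U$ defines a distorted instance. Its metric is

$$d_y(x,x')=d(x,x')+K\sum_u y_u|\psi_u(x)-\psi_u(x')|,$$

and the weights in $B_u$ are multiplied by $1+Ky_u$. Write $\mathrm{cost}_y$ for cost in this instance.

Given scales $A,\lambda>0$, SPREAD keeps a cost target $Q$, initially zero, and capacities $\kappa_u$, initially $\kappa_0=\varepsilon^z\lambda$. A *stage* is a period of constant $Q$. A site is *tested* if $\kappa_u<\lambda/\varepsilon$. The allowed penalties are

$$\mathcal Y=\{y\in[0,1]^U:\ y\cdot\kappa\le\varepsilon A,\ \ y_u=0\text{ at untested sites}\}.$$

The *slack* of an assigned solution is $S=Q+2\varepsilon A-\mathrm{cost}$. The parameters $R$, $\zeta$ and $n_{\rm fail}$ below are set in Appendix A.

> **Algorithm 1: SPREAD, run at every time $t$**
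>
> 1. Set $y=0$ and start an empty list.
> 2. Call the oracle on the distorted instance. Assign records to their nearest centers under $d_y$.
> 3. If $\mathrm{cost}_y>Q+\varepsilon A$, the call *fails*. Multiply each $\kappa_u$ by $1+y_u$. If this is failure number $n_{\rm fail}$ of the stage, increase $Q$ by $\varepsilon A$ and reset all capacities to $\kappa_0$. Return to step 1.
> 4. Otherwise, append the solution to the list and replace $y$ by the Euclidean projection of $y+\zeta K\ell/S$ onto $\mathcal Y$.
> 5. If the list has $R$ entries, return its uniform distribution $\mu_t$. Otherwise return to step 2.

**Theorem 4.1 (Spreading guarantee).** *Over any time interval with $\mathrm{OPT}(P_t)\le2A$, the following hold.*

*(a) $Q\le\alpha\,\mathrm{OPT}(P_t)+\varepsilon A$. In particular, there are $O(1/\varepsilon)$ stages.*

*(b) Within a stage, capacities only increase, by $O(\rho A)$ in total.*

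*(c) Every solution in $\mu_t$ has $S\ge\varepsilon A$. For each fixed $y\in\mathcal Y$, a sample from $\mu_t$ satisfies $y\cdot\ell\le4S/K$ with probability at least $1/2$.*

**Proof idea.** If $Q\ge\alpha\,\mathrm{OPT}$, a failure shows that the optimum has load on the penalized sites. Its total load is $O(A)$, so only $O(\rho/\varepsilon)$ failures are possible. Further failures therefore certify that $Q$ may be raised. A long run of successes has small average load under every allowed penalty.

## 5 CONVERSION AND RECOURSE ANALYSIS

**Prices.** Let $V$ have at least two facilities, and let $P_v$ be the records nearest to $v\in V$. Define

$$q_v=\sum_{(p,w)\in P_v}w\,(d(p,v)+r_v)^z,\qquad N_P(V,b)=1+\max\Big\{|E|:E\subseteq V,\ \sum_{v\in E}q_v\le b\Big\}.$$

The *price* $q_v$ bounds the cost of sending $P_v$ to the nearest other center.

**Epochs and blocks.** Let $O_t$ be the oracle's solution on $P_t$. An *epoch* starting at time $\tau$ sets $A=F_{P_\tau}(O_\tau)$. The next epoch starts at the first $t$ with $F_{P_t}(O_t)>2A$. Within an epoch,

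$$A\le\alpha\,\mathrm{OPT}(P_t),\qquad \mathrm{OPT}(P_t)\le2A. \tag{1}$$

Epochs are divided into *blocks*. A block with initial data $P$ has a *seed* $U\subseteq\mathcal F$ and *size* $n=N_P(U,A/\varepsilon^z)$.

At the start of an epoch, we check whether fewer centers are already nearly optimal. Let $\pi(P)$ be $P$ with every record moved to its nearest facility. Find the least $j\in[2,k-1]$ for which the oracle's $j$-center solution on $\pi(P)$ costs at most $\varepsilon^zA/\alpha$. If there is one, that solution seeds a *lean* block. This block covers the next $k-j$ arrivals unless the epoch ends first.

All other blocks are *full*. Their seed is the current $O_t$, and they set $s=N_P(U,A)$ and $\lambda=A/s$. The next block starts as soon as one of the following occurs:

- the epoch changes;
- $n$ further records have arrived;
- $N_{P_t}(O_t,A)\le s/2$.

**Anchors.** Each seed $U$ is adjusted slightly to an anchor set $\bar U$ that persists across blocks. Subscript $i$ indexes blocks.

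**Lemma 5.1 (Anchors).** *A deterministic online rule chooses anchors with $|\bar U|=|U|$, $F_P(\bar U)\le(1+\varepsilon)^zF_P(U)$, and*

$$\sum_i|\bar U_i\triangle\bar U_{i+1}|\lesssim k+m+\sum_i n_i .$$

*At any time in a full block, a routine SNAP turns an assigned solution of cost $O(A)$ into one that differs from $\bar U$ in $O(n)$ centers. The cost grows by a factor at most $(1+\varepsilon)^z$, and each load grows by a factor $O_z(1)$.*

**Lemma 5.2 (Total block size).** $\sum_i n_i\lesssim\rho^2(k+m)$.

A lean block outputs $\bar U$ and adds $\pi(p)$ at each arrival. A full block runs a fresh copy of SPREAD with $U,A,\lambda$, and repairs a sampled solution for as long as it can.

**Local repair.** A *rebuild* at time $t_0$ samples a solution from $\mu_{t_0}$ and records its slack $S$. It sets $J=\lfloor S/(K_1\lambda)\rfloor$ for a constant $K_1$, and applies SNAP to obtain the *base* $(V,\phi)$.

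Let $Y$ be the records that arrived after $t_0$, and put $Y_u=Y\cap B_u$. A site is *occupied* if $V$ meets $B(u,r_u/4)$. An occupied site may do nothing, at charge $F_{Y_u}(V)$. It may instead move one $v\in V\cap B(u,r_u/4)$ to a facility $x$ in that ball, at charge

$$F_{Y_u}(\{x\})+\sum_{(p,w):\,\phi(p)=v}w\,\big(d(p,x)^z-d(p,v)^z\big)_+ .$$

Let $\Delta_u$ be the least charge, with doing nothing preferred on ties. An occupied site with $\Delta_u\le\lambda$ is *local*.

Let $Y^{\rm g}$ be the records of $Y$ outside the inner balls of local sites. Use the oracle to choose at most $J$ facilities $Z$ that minimize $F_{Y^{\rm g}}(V\cup Z)$ within a factor $\alpha$. Sufficiently heavy dummy records force $V$ to stay open in this call.

Let $C^+$ be $V$ after the chosen moves at local sites, together with $Z$. A move at $u$ increases the distance from any point outside $B_u$ by a factor at most 5. Therefore

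$$F_{P_t}(C^+)\le\mathrm{cost}(V,\phi)+X,\qquad X=5^z\Big(\sum_{u\text{ local}}\Delta_u+F_{Y^{\rm g}}(V\cup Z)\Big). \tag{2}$$

> **Algorithm 2: Outputs in a full block**
>
> 1. Rebuild at the first time of the block. After a rebuild at $t_0$, the *checkpoints* are $t_0,\ t_0+(J+1),\ t_0+2(J+1),\dots$
> 2. At a checkpoint, compute $C^+$ and PRUNE it to a set $C$ of at most $k-J$ centers. Output $C$ if $F_{P_t}(C)\le(1+\varepsilon)^z(Q+2\varepsilon A)$. Otherwise rebuild and repeat this step.
> 3. At any other arrival $p$, add $\pi(p)$ to the output.

**Lemma 5.3 (Pruning).** *For a sufficiently large $K_1$, independent of $K$, we have $J\le s\le n$ and PRUNE removes at most $2J$ centers. If $X\le S/2$, the test in step 2 passes. In particular, it passes immediately after a rebuild.*

**Theorem 5.4 (Few rebuilds).** *For a sufficiently large constant $K$, the expected number of rebuilds in a full block is $O((L+\rho)\rho/\varepsilon^2)$.*

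**Proof idea.** When the weight near a typical site doubles, the repair cost is governed by its load. Only $O(L+\rho)$ doublings per site matter. The capacities total $O(\rho A/\varepsilon)$ over all stages. With constant probability, a sample survives until arrivals have touched $\Omega(\varepsilon A)$ capacity. Appendix D gives the proof.

**Proof of Theorem 3.1.** At a checkpoint, Theorem 4.1(a) and (1) give quality $(1+\varepsilon)^z(1+3\varepsilon)\alpha$. At the start of a lean block, Minkowski's inequality gives

$$F_P(U)^{1/z}\le F_P(\mathcal F)^{1/z}+\varepsilon(A/\alpha)^{1/z}\le(1+\varepsilon)\mathrm{OPT}(P)^{1/z},$$

so $\bar U$ has quality $(1+\varepsilon)^{2z}$. At any other time a slot is free for $\pi(p)$. The cost then grows by at most $w\,d(p,\mathcal F)^z$, and the optimum grows by at least that amount. This preserves the quality bound.

For recourse, the choice at site $u$ changes only when $Y_u$ does. Between consecutive checkpoints of one base there are thus $O(J+1)$ additions, which is $O(1)$ per record.

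Every output of a full block differs from $\bar U$ in $O(n)$ centers, so a rebuild costs $O(n)$. A change of block costs $|\bar U_i\triangle\bar U_{i+1}|+O(n_i+n_{i+1})$. The blocks do not depend on the random choices. Lemma 5.1 and Theorem 5.4 therefore give

$$\mathbb E\,\Gamma\lesssim k+m+\frac{(L+\rho)\rho}{\varepsilon^2}\sum_i n_i,$$

and Lemma 5.2 completes the bound. SPREAD makes $O(k\rho/\varepsilon^4)$ oracle calls at each time. All other steps are polynomial by enumeration. □

## 6 ACCURACY AND THE VALUE OF RANDOMNESS

Both lower bounds start from the empty dataset, allow unlimited computation, and use metrics with $L=O(\log(1/\varepsilon))$. Their proofs are in Appendix E.

**Theorem 6.1 (Randomized barrier).** *Let $z\ge1$, $\varepsilon\le2^{-14}$, $k\ge\varepsilon^{-2}$ and $m\ge2k$. Every randomized online algorithm that always maintains a $(1+\varepsilon)$-approximation has $\mathbb E\,\Gamma=\Omega(m/\varepsilon^2)$ on some fixed stream of $m$ records.*

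The construction has $\Theta(1/\varepsilon)$ lists of options with gradually increasing costs. A good solution takes the cheapest option in most lists. Each arrival disables the cheapest option of a random list, and an error-correcting code turns the resulting change into $\Omega(\varepsilon^{-2})$ additions.

**Theorem 6.2 (Deterministic barrier).** *Let $z\ge1$ and $\varepsilon\le2^{-z-9}$. There are $k,m=\Theta_z(\varepsilon^{-(z+1)})$ such that every deterministic online $(1+\varepsilon)$-approximation has $\Gamma=\Omega_z((k+m)/\varepsilon^{z+1})$ on some stream.*

## 7 CONCLUSION

On fixed insertion streams, preserving an offline guarantee up to $1+\varepsilon$ has accuracy exponent 2 for every $z$. For $z>1$, only randomized algorithms can attain it. The factor $L$ and the powers of $\log(1/\varepsilon)$ in our upper bound are not known to be necessary. It also remains open whether an approximate solver that cannot be run on distorted metrics suffices.

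## A PROOF OF THE SPREADING GUARANTEE

Set

$$K'=zK(1+2K)^z,\quad n_{\rm fail}=\Big\lceil\frac{6\alpha K'(z+1)\rho}{\varepsilon}\Big\rceil,\quad G=\frac{3K(2\alpha+1)}{\varepsilon},\quad \zeta=G^{-2},\quad R=\lceil kG^2\rceil .$$

A record contributes $w(1+a)(d_p+e)^z$ to $\mathrm{cost}_y$, where $0\le a\le K$ and $0\le e\le2Kd_p$. The difference $(d_p+e)^z-d_p^z$ lies between $d_p^{z-1}e$ and $z(1+2K)^{z-1}d_p^{z-1}e$. Hence every assigned solution satisfies

$$\mathrm{cost}+K\,y\cdot\ell\ \le\ \mathrm{cost}_y\ \le\ \mathrm{cost}+K'\,y\cdot\ell. \tag{3}$$

**Proof of Theorem 4.1.** (a) Suppose a stage reaches $n_{\rm fail}$ failures at time $t$, but $\alpha\,\mathrm{OPT}(P_t)\le Q$. Let $\ell^*$ be the loads of an optimal solution for $P_t$, so $\|\ell^*\|_1\le6A$. Earlier datasets are subsets of $P_t$. By (3), every failed penalty of the stage satisfies

$$Q+\varepsilon A<\alpha\big(\mathrm{OPT}(P_t)+K'y\cdot\ell^*\big),\qquad\text{so}\qquad y\cdot\ell^*>\frac{\varepsilon A}{\alpha K'} .$$

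A capacity never exceeds $2\lambda/\varepsilon$, and $1+y_u\ge2^{y_u}$. The failed values $y_u$ at one site therefore sum to at most $\log_2(2/\varepsilon^{z+1})\le(z+1)\rho$. Summing over failures gives $n_{\rm fail}\,\varepsilon A/(\alpha K')<6A(z+1)\rho$, a contradiction.

Thus $Q$ increases only when $Q<\alpha\,\mathrm{OPT}(P_t)$. This proves (a) and termination.

(b) Each failure adds $y\cdot\kappa\le\varepsilon A$ to the total capacity, and a stage has at most $n_{\rm fail}$ failures.

(c) Let $y_1,\dots,y_R$ be the penalties of the returned list, and let $g_i=K\ell/S$ for its $i$th solution. By (3), a success has $S\ge\varepsilon A+Ky_i\cdot\ell$. Hence $y_i\cdot g_i\le1$ and $\|g_i\|_2\le G$. For any $y\in\mathcal Y$, projection onto the convex set $\mathcal Y$ gives

$$\|y_{i+1}-y\|^2\le\|y_i-y\|^2+2\zeta(y_i-y)\cdot g_i+\zeta^2G^2 .$$

Summing yields $\sum_i(y-y_i)\cdot g_i\le k/(2\zeta)+R\zeta G^2/2\le R$. The average of $y\cdot g_i$ is thus at most 2, and Markov's inequality proves (c). □

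## B PRICES, BLOCK SIZES, AND PRUNING

Any $N_P(V,b)$ centers have total price above $b$. Consequently,

$$N_P(V,cb)\le\lceil c\rceil N_P(V,b)\qquad(c\ge1). \tag{4}$$

In a full block this gives $s\le n\le2s/\varepsilon^z$.

For $0<\delta\le1/2$, say that $V'$ *$\delta$-matches* $v\in V$ if $B_v^\circ$ contains exactly one point of $V'$ and that point is at distance less than $\delta r_v$ from $v$.

**Lemma B.1.** *Let $E=\{v\in V:d(v,V')\ge\delta r_v\}$.*

*(i) From any subset of $V$ with total price at most $b$, at least a third can be deleted at additional cost at most $b$.*

*(ii) Every $v\in E$ has $q_v\le(4/\delta)^z\big(F_{P_v}(V)+F_{P_v}(V')\big)$.*

*(iii) At most $2|E|+|V'|-|V|$ centers of $V$ are not $\delta$-matched by $V'$.*

*(iv) If $|V|=|V'|$, $P\subseteq P'$, and $F_P(V),F_{P'}(V')\lesssim b$, then $N_{P'}(V',b)\lesssim N_P(V,b)$.*

*Proof.* (i) Join each center to a nearest other center. Every subgraph has no more edges than vertices, so the graph is three-colorable. Delete the largest color class of the subset and send each deleted cluster to its neighbor.

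(ii) For $p\in P_v$, we have $r_v\le(d(p,v)+d(p,V'))/\delta$. Substitute this into $q_v$.

(iii) The half balls of $V\setminus E$ are disjoint and each meets $V'$. At most $|V'|-|V|+|E|$ of them contain a second point.

(iv) By (i), delete at least $(N_{P'}(V',b)-1)/3$ centers from $V'$ while keeping cost $O(b)$. At least that many half balls of $V$ miss the remaining set. Their centers have total price $O(b)$ by (ii). Apply (4). □

**Proof of Lemma 5.2.** Let $j_t(b)$ be the least number of centers that serve $\pi(P_t)$ at cost at most $b$, truncated at $k$. It is nonincreasing in $b$, and $j_t(b)\le j_{t+1}(b)\le j_t(b)+1$.

Consider epoch $e$, with start $\tau$, scale $A$, and $m_e$ time steps. Its first seed has at most $j_\tau(\varepsilon^zA/\alpha^2)+1$ centers, by the rule for lean blocks. Later seeds have at most $m_e$ more.

From any seed of the epoch, Lemma B.1(i) deletes at least $(n-1)/3$ centers and leaves cost $O(A/\varepsilon^z)$. Projecting the records increases this by a factor at most $2^z$. For a suitable $\Psi=\Theta(\varepsilon^{-z})$, every block of the epoch therefore has

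$$n\lesssim N_e:=1+m_e+j_\tau(A/\Psi)-j_\tau(\Psi A).$$

Epoch scales more than double. With $d=\lceil2\log_2\Psi\rceil\lesssim\rho$, we obtain

$$j_{\tau_{e+d}}(A_{e+d}/\Psi)\le j_{\tau_e}(\Psi A_e)+\tau_{e+d}-\tau_e .$$

Along each residue class modulo $d$, the differences in $N_e$ telescope to at most $k+m$. Hence $\sum_eN_e\lesssim\rho(k+m)$.

Call a block a *leader* if it is lean, if it is the first full block of its epoch, or if its predecessor in the epoch ended after $n$ arrivals. In the last case, Lemma B.1(iv) bounds its size by a constant times the predecessor's length. The leaders thus have total size $O(\rho(k+m))$.

In every other block, $s$ is at most half its previous value. Consider the $i$th block after a leader of size $n_0$. Its size is $O(n_0)$ by Lemma B.1(iv), and it is $O(2^{-i}n_0/\varepsilon^z)$ by (4). The smaller of these bounds sums over $i$ to $O(\rho n_0)$. □

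**Proof of Lemma 5.3.** Since $S\le(2\alpha+2)A$, a large $K_1$ gives $J\le s/12$. If $X\le S/2$, then (2) and Lemma 5.1 give

$$F_{P_t}(C^+)\le(1+\varepsilon)^z(Q+2\varepsilon A)-S/2\lesssim A. \tag{5}$$

Here we used that $Q$ has not decreased since the rebuild. If $|C^+|\le k-J$, PRUNE does nothing.

Otherwise $J\ge1$ and $s\ge12$. The block has not ended, so $N_{P_t}(O_t,A)>s/2$. Lemma B.1(i) yields a set $O'$ of $k-g$ centers with $g\ge s/12\ge J$ and cost at most $3A$.

Let $C'\subseteq C^+$ consist of a nearest center to each point of $O'$. Then $d(p,C')\le2d(p,O')+d(p,C^+)$. PRUNE removes the $|C^+|-k+J\le2J$ centers of $C^+\setminus C'$ whose clusters are cheapest to serve by $C'$.

These form at most a $2J/g$ fraction of $C^+\setminus C'$. Under (5), the added cost is at most $(2J/g)F_{P_t}(C')\lesssim J\lambda\le S/K_1$. For large $K_1$ it is at most $S/2$, and the test passes. □

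## C ANCHORS

Set $\Lambda=2^{13}$, $\gamma=1/(16\Lambda^2)$ and $\theta=(\gamma\varepsilon/(4\Lambda^2))^z$. A seed center $u$ is *tight* if $P_u\ne\emptyset$ and $F_{P_u}(\{u\})\le\theta\,\mathrm{wt}(P_u)r_u^z$. The other centers have total price $O(A/\varepsilon^z)$, so there are $O(n)$ of them.

A *core* is a ball $B(x,R)$ together with a facility $c$ that minimizes the one-center cost of the records in the ball. It *fits* $u$ if $d(x,u)\le R/2$ and $8R\le r_u\le\Lambda^2R$. In that case

$$B(u,R/2)\subseteq B(x,R)\subseteq B(u,3r_u/16).$$

If $u$ is tight, then $F_{P_u}(\{u\})\le(\gamma\varepsilon R/4)^z\,\mathrm{wt}(P_u)$. By Markov's inequality, the core holds at least half the weight of $P_u$. Minkowski's inequality on the core and the optimality of $c$ then give

$$d(u,c)\le\gamma\varepsilon R. \tag{6}$$

At the start of a block, each tight $u$ inherits a core of the previous block if that core fits $u$ and has received no record. At most one old core fits, because their balls are disjoint. Otherwise $u$ gets a new core with $x=u$ and $R=r_u/\Lambda$. Its anchor is $\bar u=c$. A center that is not tight has $\bar u=u$.

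By (6), the anchors are distinct, and their isolations are within a factor $1\pm2\gamma$ of those in $U$. The next lemma bounds how often a core is lost through gradual change of isolation.

**Lemma C.1 (Isolation drift).** *Let $W_0,W_1,\dots$ be a finite sequence of finite sets of size at least two, and let $\iota_i(u)$ be the isolation of $u$ in $W_i$. Suppose at most $I$ pairs $(i,v)$ with $v\in W_i$ have $d(v,W_{i+1})>\iota_i(v)/16$. An* ascent *is a triple $(u,a,b)$ with $a<b$, $u\in W_a\cap\dots\cap W_b$ and $\iota_b(u)\ge128\,\iota_a(u)$. Consider a family of ascents in which those at the same point have disjoint intervals. Its size is at most $2I+\frac14\sum_i|W_i\setminus W_{i+1}|$.*

*Proof.* Give an ascent the scale $h=\iota_a(u)$. Its *progress* at step $i\in[a,b)$ is the positive part of the change in $\min\{\iota(u),2h\}/h$. Its total progress is at least 1.

Positive progress requires the nearest neighbor $v$ of $u$ in $W_i$ to leave, with $d(u,v)<2h$. Charge the progress to $(i,v)$.

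Two ascents charged to $(i,v)$ have distinct points, and both points are present when the first of the two ends. Their distance is at least 128 times the smaller scale and less than 4 times the larger. Hence the scales $h_1<h_2<\cdots$ charged to $(i,v)$ grow by factors of at least 32.

For $j\ge2$, we have $\iota_{i+1}(u_j)\le d(u_j,u_1)\le\iota_i(u_j)+2h_1$. These ascents contribute at most $\sum_{j\ge2}2h_1/h_j\le2/31$.

The first ascent contributes at most 2. If $(i,v)$ is not among the $I$ exceptional pairs, some $v'\in W_{i+1}$ has $d(v,v')\le d(v,u_1)/16<h_1/8$. Then $v'\ne u_1$, and the contribution is at most $1/8$. Finally, $1/8+2/31<1/4$. □

**Proof of Lemma 5.1.** *Pairing consecutive seeds.* Let $U,U'$ be consecutive seeds, with block sizes $n,n'$ and $m'$ arrivals between them. Put $E=\{u'\in U':d(u',U)\ge\gamma r_{u'}\}$. Applying Lemma B.1(ii) to the clusters without new records gives $|E|\lesssim m'+n'$.

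Pair each $\gamma$-matched $u'$ with its match $u$. Then $r_u\ge r_{u'}/4$. Suppose $r_u>4r_{u'}$. Every other $v'\notin E$ then has $d(u',v')\ge r_u/(1+2\gamma)>2r_{u'}$. So the nearest neighbor of $u'$ lies in $E$, and no two such centers share a nearest neighbor. At most $|E|$ pairs are of this kind.

Call a pair *good* if $r_u\le4r_{u'}$, both centers are tight, and no new record lies in $B_u^\circ$. By Lemma B.1(iii), the two seeds have $O(m'+n+n'+(|U|-|U'|)_+)$ centers outside good pairs.

Since $|U'|-|U|\le|E|$, the total decrease in seed size is at most $k+\sum|E|$. Over all transitions, the number of centers outside good pairs is therefore

$$I\lesssim k+m+\sum_i n_i .$$

*Counting anchor changes.* Let $(u,u')$ be good, and let $B(x,R)$ be the core of $u$. Applying (6) at its creation and in the current block gives

$$d(x,u')\le2\gamma R+4\gamma\Lambda^2R\le R/2 .$$

Thus $u'$ inherits the core unless $r_{u'}\notin[8R,\Lambda^2R]$. In that case the core *expires*, and $r_u<32R$ or $r_u>\Lambda^2R/4$. At creation the seed isolation was $\Lambda R$. An expired core is therefore an ascent of the anchor sequence or of its reversal.

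A good pair has $d(\bar u,\bar u')\le9\gamma\min\{r_u,r_{u'}\}$, so it is not exceptional in either direction. Let $W=\sum_i|\bar U_i\triangle\bar U_{i+1}|$. Lemma C.1, applied in both directions, bounds the number of expirations by $4I+W/4$. Hence $W\le I+2(4I+W/4)$, which gives $W\le18I$.

*Snapping.* Let $\delta=\gamma\varepsilon/\Lambda^2$. Consider each tight site $u$ that is $\delta$-matched by $V$ and whose core has received no record during the block. SNAP moves its match $v$ to $\bar u$ and assigns all records of the core to $\bar u$. By Lemma B.1 and the limit on block length, this covers all but $O(n)$ sites.

The center $v$ was nearest in $V$ to every record of the core. By the optimality of $\bar u$, the total cost of these records does not increase. They now contribute only to $\ell_u$, and at most twice their old cost, which was itself part of $\ell_u$.

Any other record $p$ that follows $v$ has $d(p,v)\ge R/4$, while $d(v,\bar u)\le2\gamma\varepsilon R$. Its distance grows by a factor at most $1+\varepsilon$. Among the functions $\psi$, only $\psi_u$ differs at $v$ and $\bar u$.

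If $p\in B_u$, its new contribution to $\ell_u$ is at most twice its new cost. Otherwise $|\psi_u(p)-\psi_u(v)|\ge5r_u/16$, which exceeds the displacement. Thus every load grows by a factor $O_z(1)$.

The same cost argument with $V=U$ proves $F_P(\bar U)\le(1+\varepsilon)^zF_P(U)$. □

## D THE NUMBER OF REBUILDS

Fix a full block with initial data $P$. Let $C^*$ be optimal at its last time, with cost at most $2A$. SPREAD is deterministic and runs at every time, so its stages, capacities and distributions depend only on the stream.

**Owners and regular sites.** If $C^*$ $(1/16)$-matches $u$, call the match $c_u$ and let it *own* all records in $B_u$. Every other record is owned by its nearest center in $C^*$. A record's distance to its owner is at most $4d(p,C^*)$.

The *owner cost* of $(p,w)$ with owner $c$ is $w\,d(p,c)^z$. Let $g_c$ be the total owner cost at $c$ at the last time of the block. Then $\sum_cg_c\lesssim A$.

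A matched site $u$ and its center $c_u$ are *regular* if

$$g_{c_u}\le\lambda\qquad\text{and}\qquad \mathrm{wt}(P\cap B_u)\,r_u^z\ge2^{-z-1}\lambda. \tag{7}$$

Only $O(s)$ sites are unmatched, by Lemma B.1, and only $O(s)$ violate the first condition. A site violating the second has $q_u\le\lambda/2+O(F_{P_u}(\{u\}))$. So either $q_u\le\lambda$, which holds for fewer than $s$ sites, or $F_{P_u}(\{u\})\gtrsim\lambda$, which holds for $O(s)$ sites. Hence $C^*$ has $O(s)$ irregular centers.

**Exposure.** Put $\xi=\varepsilon/K$, $M^-=\xi\lambda/D^z$ and $M^+=\lambda/(\xi\sigma^z)$. Clip the weight owned by $c$ at time $t$ to $[M^-,M^+]$, and let $h_c(t)$ be its base-two logarithm. This function is nondecreasing and has range $O(L+\rho)$.

In a given stage, let $\hat\kappa_c$ be the final capacity of $u$ if $c=c_u$ is regular, and $\lambda/\varepsilon$ otherwise. The *exposure* of the record $(p,w)$ arriving at time $t$, with owner $c$, is

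$$w\,d(p,c)^z+\big(h_c(t)-h_c(t-1)\big)\,(\hat\kappa_c+g_c).$$

At most $n$ centers receive records during the block, and $n\kappa_0\le2A$. By Theorem 4.1(a,b), the total exposure in the block is

$$\lesssim A+(L+\rho)\Big(A+\frac{s\lambda}{\varepsilon}+n\kappa_0+\frac{\rho A}{\varepsilon}\Big)\lesssim\frac{(L+\rho)\rho A}{\varepsilon}. \tag{8}$$

**Lemma D.1 (Survival).** *Let $t_0\le t_1$ lie in one stage, and suppose the arrivals in $(t_0,t_1]$ have exposure at most $\varepsilon A/K^2$. For a sufficiently large $K$, a base sampled at $t_0$ passes every test through $t_1$ with probability at least $1/2$.*

*Proof.* Hidden constants in this proof do not depend on $K$.

Put $a_c=\min\{1,h_c(t_1)-h_c(t_0)\}$. Let $y_u=a_{c_u}$ at regular sites that are tested at $t_0$, and $y_u=0$ elsewhere. The exposure bound gives $y\in\mathcal Y$. By Theorem 4.1(c) and Lemma 5.1, with probability at least $1/2$ the loads of the base $(V,\phi)$ satisfy

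$$y\cdot\ell\lesssim S/K. \tag{9}$$

Assume (9) and fix a checkpoint $t\le t_1$. We show that $X\le S/2$.

Let $M_c$ be the weight owned by $c$ at $t_0$, and let $M_c'$ be its weight in $Y$. Put $x_c=M_c'\,d(c,V)^z$. Let $f_c$ be $g_c$ plus the cost under $V$ of the records owned by $c$ at $t_0$. Then $\sum_cf_c\lesssim A$, and the triangle inequality gives $M_c\,d(c,V)^z\lesssim f_c$.

*Step 1: idle centers.* Call $c$ *idle* in any of the following cases.

- $M_c'\le\xi M_c$. Then $x_c\lesssim\xi f_c$.
- $M_c\ge M^+/2$. Either $c\in V$ and $x_c=0$, or $d(c,V)\ge\sigma$ and $\lambda\lesssim\xi f_c$.
- $M_c+M_c'\le2M^-$. Then $x_c\le2\xi\lambda$. For large $K$, (7) shows that $c$ is irregular, so there are $O(s)$ such centers.

Idle centers thus have $\sum\min\{\lambda,x_c\}\lesssim\xi A$. For any other center, the clipped weight grows by a factor at least $\min\{2,1+M_c'/M_c\}$. Hence

$$a_c\ge\min\{1,M_c'/M_c\}>\xi. \tag{10}$$

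*Step 2: untested centers.* Suppose $c$ is not idle and is either irregular or at an untested site. Then $\hat\kappa_c\ge\lambda/\varepsilon$, and (10) gives $\lambda\le Ka_c\hat\kappa_c$. By the exposure bound, these centers have $\sum\min\{\lambda,x_c\}\le\xi A$.

*Step 3: tested centers.* Every remaining center is $c=c_u$ for a regular tested site. Records owned by $c$ outside $B_u$ are at distance at least $5r_u/16$ from $c$. By (7), their weight is $O(\lambda/r_u^z)$, so $M_c\lesssim\mathrm{wt}(P_{t_0}\cap B_u)$. The load includes the cost of the records in $B_u$, which gives

$$M_c\,d(c,V)^z\lesssim\ell_u+g_c. \tag{11}$$

If $u$ is unoccupied, then $d(c,V)\ge3r_u/16$. Now (7) and (11) give $\lambda\lesssim\ell_u+g_c$.

If $u$ is occupied, consider moving any $v\in V\cap B(u,r_u/4)$ to $c$. Records in $B_u$ contribute at most $g_c$ to the charge. A record outside $B_u$ assigned to $v$ has $d_p\ge|\psi_u(p)-\psi_u(v)|\ge r_u/8$. Its increase is at most $wz(5d_p)^{z-1}r_u/2$, which is at most a constant times its contribution to $\ell_u$. Thus

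$$\Delta_u\lesssim\ell_u+g_c. \tag{12}$$

Call such a center *absorbed* if $M_c'>M_c$ and $u$ is local. Then $a_c=1$, and $\Delta_u\lesssim a_c(\ell_u+g_c)$.

If it is not absorbed, we claim $\min\{\lambda,x_c\}\lesssim a_c(\ell_u+g_c)$. For $M_c'\le M_c$, this follows from (10) and (11). Otherwise $a_c=1$, and either $u$ is unoccupied or $\lambda<\Delta_u$. Both cases were bounded above.

*Step 4: the repair.* Define

$$\Phi=(\text{owner cost of }Y)+\sum_{c\text{ not absorbed}}\min\{\lambda,x_c\}+\sum_{c_u\text{ absorbed}}\Delta_u .$$

Steps 1–3, the exposure bound, (9), and $S\ge\varepsilon A$ give $\Phi\lesssim\xi A+y\cdot\ell\lesssim S/K$.

Let $u$ be a local site without an absorbed center, and let $p\in Y_u$ have owner $c$. If $c\notin B_u^\circ$, then $d(p,V)\le5r_u/8\le5d(p,c)$. If $c\in B_u^\circ$, then $c$ is not absorbed and $d(p,V)\le d(p,c)+d(c,V)$. Since $\Delta_u\le\min\{\lambda,F_{Y_u}(V)\}$,

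$$\Delta_u\lesssim(\text{owner cost of }Y_u)+\sum_{c\in C^*\cap B_u^\circ}\min\{\lambda,x_c\}.$$

Half balls are disjoint, so the charges of all local sites total $O(\Phi)$.

Finally, let $Z^*$ be the centers that are not absorbed and have $x_c>\lambda$. For large $K$, we have $|Z^*|\le\Phi/\lambda\le S/(K_1\lambda)$, so $|Z^*|\le J$.

A record of $Y^{\rm g}$ with absorbed owner $c_u$ lies outside $B_u$. It satisfies $d(p,c_u)\ge5r_u/16\ge d(c_u,V)$, so $V$ serves it within twice its owner distance. The new records of any other owner $c$ are served by $V\cup Z^*$ at a constant times their owner cost plus $O(\min\{\lambda,x_c\})$.

Therefore $F_{Y^{\rm g}}(V\cup Z)\le\alpha F_{Y^{\rm g}}(V\cup Z^*)\lesssim\Phi$. This gives $X\lesssim S/K$, so $X\le S/2$ for large $K$. Lemma 5.3 applies. □

**Proof of Theorem 5.4.** Cut the times of each stage greedily into maximal segments that satisfy the hypothesis of Lemma D.1. Each segment other than the last, together with the next arrival, accounts for more than $\varepsilon A/K^2$ exposure. No arrival is counted twice. By (8) and Theorem 4.1(a), there are $O((L+\rho)\rho/\varepsilon^2)$ segments.

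The segments depend only on the stream. Conditional on the past, each rebuild is the last one in its segment with probability at least $1/2$, by Lemma D.1. Each segment thus has at most two rebuilds in expectation. □

## E LOWER BOUNDS

In both constructions, facilities are divided into *groups*, with one center available per group. The *excess* of a solution is $F_P(C)-F_P(\mathcal F)$. Points called *demands* are not facilities. We write $\mathsf H$ for a $\pm1$ Hadamard matrix, whose distinct rows differ in half their positions.

**Proof of Theorem 6.1.** Let $T\ge32$ be the largest power of two that is at most $1/(400\varepsilon)$, and put $\delta=1/T$.

There is a map $f:[T]^T\to\{\pm1\}^{T^2}$ whose values differ pairwise in at least $T^2/4$ positions. Indeed, a Hamming ball of that radius covers at most an $e^{-T^2/8}\le T^{-T}$ fraction of the cube, so the values can be chosen greedily.

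*The instance.* There are $2T^2+1$ groups. All distances not specified below equal 2.

- **Keys.** For $i,j\in[T]$, a group has facilities $h_{ij}$ and $a_{ij}$ at distance 1. A record of weight $w_j=\delta+j\delta^2/2$ lies at $h_{ij}$. The keys with first index $i$ form *list* $i$. Each list has a demand of weight $2\delta$ at distance 1 from all its facilities $a_{ij}$.
- **Hub.** One group has a facility $b_\omega$ for every $\omega\in[T]^T$. A demand of weight $2\delta$ is at distance 1 from all of them.
- **Checks.** For $i,l\in[T]$, there are two demands $(i,l,\pm1)$ of weight $\delta^2$. The facility $a_{ij}$ is at distance 1 from $(i,l,\mathsf H_{jl})$, and $b_\omega$ is at distance 1 from $(i,l,-\mathsf H_{\omega_il})$.
- **Switches.** For $l\in[T^2]$, a group has facilities $u_l^\pm$. These and a demand of weight $2\delta$ form a triple with mutual distances $\delta$. Two further demands $x_l^\pm$ have weight $\delta^2$. Each $x_l^\pm$ is at distance 1 from $u_l^\pm$ and $1+\delta$ from the rest of the triple. The facility $b_\omega$ is at distance 1 from $x_l^{-f(\omega)_l}$.

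Outside the triples, distances lie in $[1,2]$. The distances from any other point to the members of a triple differ by at most $\delta$. Hence this is a metric.

To *disable* a key, insert weight $\delta$ at $h_{ij}$. Let $j(i)$ be the first enabled key in list $i$, and put $\omega^*=(j(i))_i$. Open $a_{i,j(i)}$ in each list, $h_{ij}$ at the other keys, the hub $b_{\omega^*}$, and the switches $f(\omega^*)$. This solution has excess $G^*=\sum_iw_{j(i)}$ and cost at most 10.

*Good solutions.* Consider a solution with excess at most $G^*+\delta/16$. Suppose $e$ groups are empty. Each contributes excess at least $2\delta$, and at most $e$ groups have several centers.

A list with no doubly opened key pays at least $w_{j(i)}$, through its list demand or an opened $a_{ij}$. Since $w_j\le3\delta/2$, the excess is at least $G^*+e\delta/2$. Thus every group has exactly one center.

Each list opens exactly one facility $a_{i\omega_i}$, and its key is enabled, because any other choice costs at least $\delta/2$ more. The hub is $b_\omega$, since a mismatch leaves $T/2$ checks at distance 2 and costs at least $\delta/2$.

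A list with $\omega_i\ne j(i)$ costs at least $\delta^2/2$ more, so there are at most $T/8$ such lists. A switch that differs from $f(\omega)$ costs at least $\delta^3$, so there are at most $T^2/16$ such switches. Any change of $\omega$ therefore requires at least $T^2/8$ additions.

*The stream.* A round first inserts the instance. Then, $T(T-1)/2$ times, it chooses a uniformly random list with at least two enabled keys and disables the first of them. A round has at most $8T^2$ records.

More than $T/2$ lists are always eligible. Each step therefore disables the algorithm's key with probability at least $3/4$. The expected recourse of the round is $\Omega(T^4)$.

For general $k$, first insert $k-2T^2-1$ records at separate facilities, heavy enough that every 2-approximation opens them. Then run rounds on fresh copies of the instance at mutual distance 2. Scale the weights so that, in the units of the current round, all earlier rounds cost at most $\delta/40$ under any solution.

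A $(1+\varepsilon)$-approximation has excess at most $G^*+\delta/40+11\varepsilon<G^*+\delta/16$ on the current copy, so the analysis above applies. There are $\Omega(m/T^2)$ rounds, giving expected recourse $\Omega(mT^2)$. The stream is independent of the algorithm, so some fixed stream attains this expectation. □

**Proof of Theorem 6.2.** Put $\delta=2^{z+6}\varepsilon\le1/8$ and $g=(1+\delta)^z-1\in[\delta,2^z\delta]$. Let $N$ be the largest power of two that is at most $\delta^{-z-1}$, and set $k=2N$. All distances not specified below equal $1+\delta$.

- **Switches.** For $l\in[N]$, facilities $u_l^\pm$ and a demand of weight $gN$ have mutual distances $\delta$. Unit-weight demands $x_l^\pm$ are at distance 1 from $u_l^\pm$, respectively.
- **Keys.** For $j\in[N]$, facilities $h_j$ and $a_j$ are at distance $\delta$. A record of weight $gN/(2\delta^z)$ lies at $h_j$. The facility $a_j$ is at distance 1 from every $x_l^{-\mathsf H_{jl}}$.

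This is a metric for the same reason as before. A key is disabled by inserting a second copy of its record.

Opening one enabled $a_j$, the other $h_{j'}$, and the switches $u_l^{\mathsf H_{jl}}$ gives excess $gN/2$ and cost at most $2^{z+2}N$. Every $(1+\varepsilon)$-approximation therefore has excess at most $5gN/8$.

An empty group has excess at least $gN$. The same holds if no $a_j$ is open, if two are open, or if a disabled one is open. So the algorithm opens exactly one enabled $a_j$. Each switch that disagrees with row $j$ costs $g$, so at most $N/8$ disagree.

The adversary disables the key in use, $N-1$ times. Each step forces at least $N/2-N/4=N/4$ additions. The stream has $5N-1$ records, and the recourse is at least $N(N-1)/4$. □
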